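# A Criterion for Resolvents of Monotone Vector Fields to Have Full Domain in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The set-valued monotone vector fields whose resolvents $J_\lambda$ have full domain are characterized in Hadamard manifolds of finite or infinite dimension. In finite dimension, they are exactly the maximal monotone vector fields whose domain has convex closure. In manifolds modelled on a Hilbert space, the characterization has one more condition: $\liminf_{\lambda\to0}\lambda^{-1/2}d(x,\mathcal D(J_\lambda))=0$ at each point $x$ of that closure. This condition is redundant when the domain is closed or has nonempty relative interior. An example shows that in general it can be neither omitted nor replaced by the bound $d(x,\mathcal D(J_\lambda))=O(\sqrt\lambda)$. Consequences for Yosida approximations and for the existence of singularities are derived.

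**Keywords** Hadamard manifold · Hilbert manifold · Maximal monotone vector field · Resolvent · Minty's theorem · Yosida approximation

**Mathematics Subject Classifications (2020)** 47H05 · 49J40 · 58B20

## 1 Introduction

Minty [14] proved that a monotone operator $A$ in a Hilbert space is maximal precisely when its resolvent $(I+\lambda A)^{-1}$ is everywhere defined. The theorem places no restriction on the domain of $A$. For this reason it applies to normal cones, to barrier functions and to differential operators.

Monotone vector fields on Riemannian manifolds go back to Németh [15]; see [10] for the set-valued theory. Li, López, Martín-Márquez and Wang [11, Theorem 4] obtained the following version of Minty's theorem in a finite-dimensional Hadamard manifold $M$: a vector field $A$ *with $\mathcal D(A)=M$* is maximal monotone if and only if its resolvent $J_\lambda$ is single-valued, firmly nonexpansive and everywhere defined. They also observed that in Hilbert manifolds, where resolvents had been considered by Iwamiya and Okochi [6], it was not known when the resolvent has full domain.

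Li and Yao [12] later treated variational inequalities for set-valued vector fields on convex subsets of finite-dimensional manifolds. Chaipunya, Kohsaka and Kumam [3] carried resolvents over to complete CAT(0) spaces. They take the full domain of the resolvents as a hypothesis and deduce from it that $\overline{\mathcal D(A)}$ is convex. Pischke [16, Question 4.2 and the discussion following it] asked whether the theorem of [11] holds in those spaces and whether $\mathcal D(A)=M$ can be omitted, noting that the second question seemed open even for Hadamard manifolds. Chaipunya [2] proved Minty's theorem for arbitrary domains on the tree formed by three rays. He also proved it for everywhere defined vector fields on proper Hilbert–Hadamard spaces satisfying a convex half-space condition.

This paper determines exactly which monotone vector fields on a Hadamard manifold have everywhere defined resolvents. In finite dimension we prove that, for each $\lambda>0$,
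$$
\mathcal D(J_\lambda)=M\iff A\text{ is maximal monotone and }\overline{\mathcal D(A)}\text{ is convex}.
$$
The domain is not assumed to be closed, convex or of nonempty interior. The same equivalence holds in infinite dimension if $\mathcal D(A)$ is closed or has nonempty relative interior. For arbitrary domains in arbitrary dimension, it holds once the right-hand side is supplemented by
$$
\liminf_{\lambda\to0^+}\frac{d(x,\mathcal D(J_\lambda))}{\sqrt\lambda}=0,\qquad\forall x\in\overline{\mathcal D(A)}\setminus\mathcal D(A).\tag{T}
$$
Condition (T) has the form of Kobayashi's tangential condition [7], with $\sqrt\lambda$ in place of $\lambda$. We show that this rate is sharp. All our results concern manifolds, and nothing is claimed for singular CAT(0) spaces.

The main point is the sufficiency of these conditions. The linear proofs use that $z\mapsto\langle v,\exp_y^{-1}z\rangle$ is affine, which holds for all $y$ and $v$ only in flat manifolds (cf. [8]). We use instead a minimax argument, in the tradition of [5, 19], whose unknown is an average of squared distance functions rather than a point. The conditions on the domain then force this average to be the squared distance to a single point. Minimizing a limit of squared distances is a familiar device in the study of resolvents; see Reich [17].

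Section 2 collects the facts needed on manifolds and vector fields. Section 3 studies averages of squared distance functions. The characterization is proved in Section 4. Section 5 gives its consequences and ends with two examples showing that its conditions are needed.

## 2 Preliminaries

Throughout, $M$ is a *Hadamard manifold*: a smooth, connected, simply connected, complete Riemannian manifold of nonpositive sectional curvature. It is modelled on a real Hilbert space of finite or infinite dimension, and the metric induces the given topology on each tangent space. We refer to [9, Chapters IX and XI] and [1, Part II] for the following facts. Closed balls are denoted by $\mathbf B(x,r)$.

By the Cartan–Hadamard theorem, $(x,w)\mapsto(x,\exp_xw)$ is a diffeomorphism of $TM$ onto $M\times M$. We write $\log_x:=\exp_x^{-1}$. The map $\log_x$ is nonexpansive, $\|\log_xy\|=d(x,y)$, and the gradient of $\frac12d^2(\cdot,y)$ at $x$ is $-\log_xy$. Nonexpansivity can be written as
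$$
2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z).\tag{1}
$$
The metric space $M$ is complete and CAT(0). Hence the distance between two geodesics is a convex function, the projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and
$$
d^2(x,z')+d^2(x',z)\le d^2(x,z)+d^2(x',z')+2d(x,x')d(z,z').\tag{2}
$$

Near a point $x$ we identify the tangent spaces with $T_xM$ through a smooth family of linear isometries. Norm and weak convergence of vectors $v_j\in T_{y_j}M$, where $y_j\to x$, are understood in this way.

The next estimate is uniform in the far point $z$, although no lower curvature bound is assumed.

**Lemma 1** *For each $x\in M$ there exist $\delta,L>0$ such that, for all $y\in\mathbf B(x,\delta)$ and $z\in M$,*
$$
d^2(y,z)\le d^2(x,z)-2\langle\log_xz,\log_xy\rangle+L\,(1+d(x,z))\,d^2(x,y).\tag{3}
$$

*Proof* The function $(w,z)\mapsto d^2(\exp_xw,z)$ is smooth, so its second derivative in $w$ is bounded near $(0,x)$. By Taylor's formula there are $\delta\in(0,1]$ and $L_0>0$ such that (3) holds for $y,z\in\mathbf B(x,\delta)$ with last term $L_0d^2(x,y)$.

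If $d(x,z)>\delta$, put $\theta=\delta/d(x,z)$ and $z'=\exp_x(\theta\log_xz)$. Then
$$
\begin{aligned}
d^2(y,z)&\le\big(d(y,z')+(1-\theta)d(x,z)\big)^2\le\theta^{-1}d^2(y,z')+(1-\theta)d^2(x,z)\\
&\le d^2(x,z)-2\langle\log_xz,\log_xy\rangle+\theta^{-1}L_0d^2(x,y).
\end{aligned}
$$
Thus $L=L_0/\delta$ works. □

We shall use the structure theorem of Cheeger and Gromoll for convex sets. Submanifolds are always smooth, embedded and without boundary.

**Proposition 1** [4, Theorem 1.6] *If $\dim M<\infty$ and $C\subseteq M$ is nonempty, closed and convex, then there is a connected totally geodesic submanifold $N$ of $M$ which is an open dense subset of $C$.*

**Definition 1** A set $D\subseteq M$ has *nonempty relative interior* if there is a submanifold $S$, closed as a subset of $M$, such that $D\subseteq S$ and $D$ contains a nonempty open subset of $S$. The choice $S=M$ is allowed.

A *vector field* $A$ assigns a set $A(x)\subseteq T_xM$ to each $x\in M$. We write
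$$
\mathcal D(A)=\{x:A(x)\ne\emptyset\},\qquad \mathcal G(A)=\{(x,u):u\in A(x)\},\qquad |Ax|=\inf_{u\in A(x)}\|u\|.
$$

**Definition 2** [10, 11] A pair $(x,u)$ with $u\in T_xM$ is *monotonically related* to $A$ if
$$
\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0,\qquad\forall(y,v)\in\mathcal G(A).\tag{4}
$$
The vector field $A$ is *monotone* if every pair in $\mathcal G(A)$ satisfies (4). It is *maximal monotone* if, in addition, no other pair does. For $\lambda>0$, the *resolvent* and the *Yosida approximation* of $A$ are
$$
J_\lambda(x)=\{z\in M:\lambda^{-1}\log_zx\in A(z)\},\qquad A_\lambda(x)=-\lambda^{-1}\log_xJ_\lambda(x).
$$

Thus $\mathcal D(J_\lambda)=\{\exp_y\lambda v:(y,v)\in\mathcal G(A)\}$. The next lemma is standard (cf. [3, 11]). We recall the proof because we need it in any dimension and for any domain.

**Lemma 2** *Let $A$ be monotone and $\lambda>0$.*

(i) *On its domain, $J_\lambda$ is single-valued and firmly nonexpansive; that is, the function*
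$$
t\mapsto d\big(\exp_x(t\log_xJ_\lambda x),\exp_{x'}(t\log_{x'}J_\lambda x')\big)
$$
*is nonincreasing on $[0,1]$. In particular, $J_\lambda$ is nonexpansive.*

(ii) *If $A$ is maximal monotone, $(y_j,v_j)\in\mathcal G(A)$, $y_j\to x$ and $v_j\to u$ weakly, then $u\in A(x)$.*

(iii) *If $A$ is maximal monotone, then $\mathcal D(J_\lambda)$ is closed.*

*Proof* (i) Let $z\in J_\lambda(x)$ and $z'\in J_\lambda(x')$. Monotonicity, (1) and (2) give
$$
2d^2(z,z')\le d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\le2d(x,x')d(z,z').
$$
So all resolvents are single-valued and nonexpansive. For $t<1$, the map $J_{(1-t)\lambda}$ sends $\exp_x(t\log_xz)$ to $z$, and likewise for $x'$. Hence the convex function in the statement is smallest at $t=1$, and therefore it is nonincreasing.

(ii) Since $\log_{y_j}y\to\log_xy$ in norm for each $y$, inequality (4) passes to the limit.

(iii) If $x_j\in\mathcal D(J_\lambda)$ and $x_j\to x$, then $z_j=J_\lambda x_j$ is a Cauchy sequence. Apply (ii) to the pairs $(z_j,\lambda^{-1}\log_{z_j}x_j)$. □

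## 3 Mean Square Distance Functions

In this section $C\subseteq M$ is nonempty, closed and convex. The following class of functions provides the compactness that $M$ may lack.

**Definition 3** An *elementary function* over $C$ is a function on $M$ of the form
$$
\Phi=\frac12\sum_{i=1}^nc_i\,d^2(\cdot,z_i),\qquad z_i\in C,\quad c_i\ge0,\quad\sum_{i=1}^n c_i=1.
$$
We denote by $\mathcal E(C)$ the closure of the set of these functions in $\mathbb R^M$, for the topology of pointwise convergence.

The set $\mathcal E(C)$ is convex, and its members are nonnegative.

**Proposition 2** *Let $\Phi\in\mathcal E(C)$.*

(i) *For all $x,y\in M$,*
$$
\big|\sqrt{2\Phi(y)}-d(x,y)\big|\le\sqrt{2\Phi(x)}.\tag{5}
$$

(ii) *$\Phi$ is differentiable, and for all $x,y\in M$,*
$$
\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),\log_xy\rangle+\tfrac12d^2(x,y).\tag{6}
$$
*For each $x$ there is $L'>0$ such that, for all $y$ near $x$,*
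$$
\Phi(y)\le\Phi(x)+\langle\nabla\Phi(x),\log_xy\rangle+L'd^2(x,y).\tag{7}
$$

(iii) *If a net $(\Phi_\alpha)$ of elementary functions converges pointwise to $\Phi$, then $\nabla\Phi_\alpha(x)\to\nabla\Phi(x)$ weakly for each $x$.*

(iv) *$\Phi$ has a unique minimizer $x_\Phi$. It belongs to $C$, and*
$$
\Phi(y)\ge\Phi(x_\Phi)+\tfrac12d^2(x_\Phi,y),\qquad\forall y\in M.\tag{8}
$$

(v) *If $n\in T_xM$ and $\langle n,\log_xz\rangle\le0$ for all $z\in C$, then $\langle n,\nabla\Phi(x)\rangle\ge0$.*

*Proof* Suppose first that $\Phi$ is elementary. Then (5) follows from $|d(y,z_i)-d(x,y)|\le d(x,z_i)$ and Minkowski's inequality. Moreover,
$$
\nabla\Phi(x)=-\sum_ic_i\log_xz_i,\qquad\|\nabla\Phi(x)\|\le\sum_ic_id(x,z_i)\le\sqrt{2\Phi(x)}.\tag{9}
$$
Averaging (1) gives (6). Averaging (3) gives (7) on $\mathbf B(x,\delta)$ with $L'=\frac L2(1+\sqrt{2\Phi(x)})$, where $\delta$ and $L$ depend only on $x$.

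Now let $\Phi_\alpha\to\Phi$ pointwise, with $\Phi_\alpha$ elementary. Inequality (5) passes to the limit. Fix $x$. By (9), the net $(\nabla\Phi_\alpha(x))$ is eventually bounded. Each of its weak cluster points satisfies (6) and (7) in place of $\nabla\Phi(x)$. Hence $\Phi$ is differentiable at $x$, and its gradient is the only weak cluster point. This proves (i)–(iii). Assertion (v) follows from (9) and (iii).

To prove (iv), apply (6) twice at the midpoint $m$ of two points $y,y'$. This gives
$$
\Phi(y)+\Phi(y')\ge2\Phi(m)+\tfrac14d^2(y,y').
$$
Thus minimizing sequences are Cauchy, and there is exactly one minimizer. The gradient vanishes there, so (6) yields (8). Finally, $\Phi\circ P_C\le\Phi$ holds for elementary functions and hence on $\mathcal E(C)$. Therefore $x_\Phi\in C$. □

## 4 Resolvents with Full Domain

We begin with two lemmas giving necessary conditions. The first also shows that the value of $\lambda$ is irrelevant.

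**Lemma 3** *Let $A$ be monotone with $\mathcal D(J_\lambda)=M$ for some $\lambda>0$. Then $A$ is maximal monotone and $\mathcal D(J_\mu)=M$ for every $\mu>0$.*

*Proof* Maximality is obtained as in [3, 11]. Let $(x,u)$ satisfy (4), and put $q=\exp_x\lambda u$ and $z=J_\lambda q$. By (1) and (4),
$$
d^2(x,z)\le\langle\log_xq,\log_xz\rangle+\langle\log_zq,\log_zx\rangle\le0.
$$
So $z=x$ and $u\in A(x)$.

Each $\mathcal D(J_\mu)$ is nonempty, and it is closed by Lemma 2. It remains to show that it is open. Fix $(z_0,v_0)\in\mathcal G(A)$ and set
$$
q_\mu=\exp_{z_0}\mu v_0,\qquad I=\{\mu>0:q_\mu\in\operatorname{int}\mathcal D(J_\mu)\}.
$$
We must prove that $I=(0,\infty)$. Since $\lambda\in I$, it suffices to show that each $\mu_0>0$ has a neighborhood $U$ which is either contained in $I$ or disjoint from it.

Choose $\delta>0$ such that $\exp_x$ is $2$-Lipschitz on $\{\|w\|\le\delta\}$ for all $x\in\mathbf B(q_{\mu_0},\delta)$. Choose $U$ so small that, for $\mu,\nu\in U$,
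$$
d(q_\nu,q_{\mu_0})<\delta,\qquad\Big|1-\frac\mu\nu\Big|\le\min\Big\{\frac14,\frac{\delta}{1+\delta+\mu_0\|v_0\|}\Big\}.
$$
Let $\mu\in I\cap U$ and $\nu\in U$. For $x\in\mathbf B(q_{\mu_0},\delta)$, the map
$$
E_x(z)=\exp_x\Big(\Big(1-\frac\mu\nu\Big)\log_xz\Big)=\exp_z\Big(\frac\mu\nu\log_zx\Big)
$$
is $\frac12$-Lipschitz on $\mathbf B(z_0,1)$.

Take $\rho\in(0,1]$ with $\mathbf B(q_\mu,\rho)\subseteq\mathcal D(J_\mu)$. As $E_{q_\nu}(z_0)=q_\mu$, we have $d(E_x(z_0),q_\mu)\le\rho/2$ for all $x$ near $q_\nu$. Since $J_\mu q_\mu=z_0$, for such $x$ the map $J_\mu\circ E_x$ is a contraction of $\mathbf B(z_0,\rho)$ into itself. Its fixed point $z$ satisfies
$$
\nu^{-1}\log_zx=\mu^{-1}\log_zE_x(z)\in A(z).
$$
Thus $x\in\mathcal D(J_\nu)$ for all $x$ near $q_\nu$, which means that $\nu\in I$. □

The convexity assertion in the next lemma is known from [3]. Inequality (10) will be used in the examples.

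**Lemma 4** *Let $A$ be monotone with $\mathcal D(J_\lambda)=M$ for all $\lambda>0$. Let $(y_i,v_i)\in\mathcal G(A)$, $1\le i\le n$, and let $m$ minimize an elementary function $\Phi=\frac12\sum_ic_id^2(\cdot,y_i)$. Then $m\in\overline{\mathcal D(A)}$ and*
$$
\sum_ic_i\langle v_i,\log_{y_i}m\rangle\le0.\tag{10}
$$
*In particular, $\overline{\mathcal D(A)}$ is convex.*

*Proof* Put $z_\lambda=J_\lambda m$. By monotonicity, (9), (6) and (8),
$$
\lambda\sum_ic_i\langle v_i,\log_{y_i}z_\lambda\rangle\le\langle\nabla\Phi(z_\lambda),\log_{z_\lambda}m\rangle\le-d^2(z_\lambda,m).
$$
Nonexpansivity gives $d(z_\lambda,y_1)\le d(m,y_1)+\lambda\|v_1\|$, so the left-hand side tends to $0$ as $\lambda\to0$. Hence $z_\lambda\to m$. Dividing by $\lambda$ and passing to the limit gives (10).

The case $n=2$ shows that geodesics between points of $\mathcal D(A)$ lie in $\overline{\mathcal D(A)}$. Convexity follows because geodesics depend continuously on their endpoints. □

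All our sufficient conditions are used through the following property.

**Definition 4** Let $A$ be monotone, with $C=\overline{\mathcal D(A)}$ nonempty and convex. We say that $A$ has *property* (P) if, for every $\Phi\in\mathcal E(C)$, there is a sequence $(y_k,v_k)\in\mathcal G(A)$ such that
$$
y_k\to x_\Phi\qquad\text{and}\qquad\limsup_{k\to\infty}\langle v_k,\nabla\Phi(y_k)\rangle\le0.
$$

**Proposition 3** *If $A$ is maximal monotone and has property* (P), *then $\mathcal D(J_\lambda)=M$ for every $\lambda>0$.*

*Proof* Fix $p\in M$, $\lambda>0$ and $(o,v_o)\in\mathcal G(A)$.

*Step 1.* We construct $\Phi\in\mathcal E(C)$ such that
$$
\Phi(p)\le\lambda\langle v,\nabla\Phi(y)\rangle+\tfrac12d^2(y,p),\qquad\forall(y,v)\in\mathcal G(A).\tag{11}
$$
Let $F=\{(y_i,v_i)\}_{i=1}^n$ be a finite subset of $\mathcal G(A)$ containing $(o,v_o)$. Define a matrix $K$ by
$$
K_{ij}=\lambda\langle v_i,\log_{y_i}y_j\rangle+\tfrac12d^2(y_j,p)-\tfrac12d^2(y_i,p).
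$$
Monotonicity gives $K_{ij}+K_{ji}\le0$. By von Neumann's minimax theorem, with $a$ and $c$ ranging over probability vectors,
$$
\min_c\max_aa^\top Kc=\max_a\min_ca^\top Kc\le\max_aa^\top Ka\le0.
$$
So there is a probability vector $c$ with $\sum_jK_{ij}c_j\le0$ for all $i$. By (9), this says that $\Phi_F=\frac12\sum_jc_jd^2(\cdot,y_j)$ satisfies (11) for all $(y,v)\in F$.

Taking $(y,v)=(o,v_o)$ and using (9) and (5), we find
$$
\Phi_F(p)\le\lambda\|v_o\|\big(\sqrt{2\Phi_F(p)}+d(o,p)\big)+\tfrac12d^2(o,p).
$$
Hence $\Phi_F(p)$ is bounded independently of $F$. By (5), so is $\Phi_F(y)$ for each $y$. Order the sets $F$ by inclusion. By Tychonoff's theorem, a subnet of $(\Phi_F)$ converges pointwise to some $\Phi\in\mathcal E(C)$. Proposition 2(iii) now gives (11).

*Step 2.* Let $x=x_\Phi\in C$. Inserting the sequence from property (P) into (11) gives $\Phi(p)\le\frac12d^2(x,p)$. By (8), it follows that $\Phi(x)=0$. Then $\Phi=\frac12d^2(\cdot,x)$ by (5), and (11) becomes
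$$
\langle v,\log_yx\rangle\le\frac{d^2(y,p)-d^2(x,p)}{2\lambda},\qquad\forall(y,v)\in\mathcal G(A).\tag{12}
$$

*Step 3.* Let $(z,w)\in\mathcal G(A)$ and $t\in(0,1)$. The function
$$
\Psi=\frac{1-t}2d^2(\cdot,x)+\frac t2d^2(\cdot,z)
$$
belongs to $\mathcal E(C)$, and its minimizer is $x_t=\exp_x(t\log_xz)$. Let $(y_k,v_k)$ be given by property (P) for $\Psi$. By (12) and monotonicity,
$$
\begin{aligned}
-\langle v_k,\nabla\Psi(y_k)\rangle&=(1-t)\langle v_k,\log_{y_k}x\rangle+t\langle v_k,\log_{y_k}z\rangle\\
&\le(1-t)\frac{d^2(y_k,p)-d^2(x,p)}{2\lambda}-t\langle w,\log_zy_k\rangle.
\end{aligned}
$$
Let $k\to\infty$. Since $\log_zx_t=(1-t)\log_zx$, division by $t(1-t)$ gives
$$
\langle w,\log_zx\rangle\le\frac{d^2(x_t,p)-d^2(x,p)}{2\lambda t}.
$$
As $t\to0$, the right-hand side tends to $-\lambda^{-1}\langle\log_xp,\log_xz\rangle$. Thus $(x,\lambda^{-1}\log_xp)$ is monotonically related to $A$. By maximality, $x=J_\lambda p$. □

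We next verify property (P) in two situations.

**Lemma 5** *Let $A$ be monotone, with $C=\overline{\mathcal D(A)}$ nonempty and convex. If* (T) *holds, then $A$ has property* (P).

*Proof* For $x\in\mathcal D(A)$ we have $d(x,\mathcal D(J_\lambda))\le\lambda|Ax|$. So the equality in (T) holds on all of $C$.

Let $\Phi\in\mathcal E(C)$ and $x=x_\Phi$. There are $\lambda_k\to0^+$ and $(y_k,v_k)\in\mathcal G(A)$ such that $x_k=\exp_{y_k}\lambda_kv_k$ satisfies $d^2(x_k,x)/\lambda_k\to0$. For any $(z,w)\in\mathcal G(A)$, nonexpansivity of $J_{\lambda_k}$ gives
$$
d(y_k,z)\le d(x_k,\exp_z\lambda_kw)\to d(x,z).
$$
Hence $\limsup_kd(y_k,x)\le2d(x,z)$. As $x\in\overline{\mathcal D(A)}$, we conclude that $y_k\to x$.

Since $\nabla\Phi(x)=0$, inequalities (6) and (7) give, for large $k$,
$$
\lambda_k\langle v_k,\nabla\Phi(y_k)\rangle\le\Phi(x_k)-\Phi(y_k)\le\Phi(x_k)-\Phi(x)\le L'd^2(x_k,x).
$$
Dividing by $\lambda_k$ completes the proof. □

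The second situation rests on a description of the points of $\overline{\mathcal D(A)}\setminus\mathcal D(A)$. Its linear antecedents are due to Minty [13] and Rockafellar [18].

**Lemma 6** *Let $A$ be maximal monotone, with $C=\overline{\mathcal D(A)}$ convex.*

(i) *If $\dim M<\infty$, then $\mathcal D(A)$ contains the submanifold $N$ of Proposition 1 and has nonempty relative interior.*

(ii) *If $\mathcal D(A)$ has nonempty relative interior, then there is $o\in\mathcal D(A)$ such that each $x\in C\setminus\mathcal D(A)$ admits $n\in T_xM$ with*
$$
\langle n,\log_xz\rangle\le0\quad\forall z\in C,\qquad\langle n,\log_xo\rangle<0.\tag{13}
$$

*Proof* Both parts use the following construction. Let $S$ be a closed submanifold containing $C$, and let $Q_y$ be the orthogonal projection of $T_yM$ onto $T_yS$. Since $C$ is convex,
$$
\log_yC\subseteq T_yS,\qquad\forall y\in C.\tag{14}
$$
Hence, by maximality, $v\in A(y)$ implies $Q_yv\in A(y)$.

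Given $x\in C\setminus\mathcal D(A)$, we can therefore choose $(y_j,v_j)\in\mathcal G(A)$ with $y_j\to x$ and $v_j\in T_{y_j}S$. By Lemma 2(ii), $(v_j)$ has no bounded subsequence, so $\|v_j\|\to\infty$. Passing to a subsequence, we may assume that $n_j=v_j/\|v_j\|$ converges weakly to some $n\in T_xM$. For $(z,w)\in\mathcal G(A)$,
$$
\langle n_j,\log_{y_j}z\rangle\le\|w\|\,d(y_j,z)/\|v_j\|\to0.
$$
So the first inequality in (13) holds for $z\in\mathcal D(A)$, and by continuity for $z\in C$.

(i) Fix $o\in N$ and put $S=\exp_o(T_oN)$. Since $N$ is open in $C$, every geodesic from $o$ to a point of $C$ starts inside $N$. Thus $C\subseteq S$. Also, $N$ is open in $S$ because the two submanifolds have the same dimension.

Suppose that $x\in N\setminus\mathcal D(A)$. In finite dimension, the vector $n$ constructed above is a unit vector of $T_xS=T_xN$. A curve $\gamma$ in $N$ with $\gamma(0)=x$ and $\gamma'(0)=n$ then satisfies $\langle n,\log_x\gamma(t)\rangle=t+o(t)$. This contradicts the first inequality in (13). Hence $N\subseteq\mathcal D(A)$.

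(ii) Let $S$ be as in Definition 1 for the set $\mathcal D(A)$. The sets
$$
F_k=\{z\in M:\langle v,\log_yz\rangle\le k\,d(y,z)\ \ \forall(y,v)\in\mathcal G(A)\},\qquad k\in\mathbb N,
$$
are closed, and they cover $\mathcal D(A)$ by monotonicity. By Baire's theorem, some $F_k\cap\mathcal D(A)$ contains a nonempty open subset $O$ of $S$. Fix $o\in O$.

Let $B_y:T_oM\to T_yM$ be the differential of $\log_y$ at $o$. It is an isomorphism which depends continuously on $y$ in operator norm. We claim that
$$
B_y(T_oS)=T_yS,\qquad\forall y\in C.\tag{15}
$$
The inclusion $\subseteq$ follows from (14), because $O\subseteq C$. Let $Q'_y$ be the orthogonal projection onto $B_y(T_oS)$. Both $Q_y$ and $Q'_y$ are norm continuous in $y$, since the orthogonal projection onto the range of an injective operator $G$ with closed range is $G(G^*G)^{-1}G^*$. The difference $Q_y-Q'_y$ is an orthogonal projection, so its norm is $0$ or $1$. It vanishes at $y=o$, and $C$ is connected. This proves (15).

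Now let $x\in C\setminus\mathcal D(A)$, with $y_j,v_j,n_j,n$ as above. By (15), the vectors $\xi_j=B_{y_j}^{-1}n_j$ form a bounded sequence in $T_oS$. Let $\sigma$ be a smooth map from a neighborhood of $0$ in $T_oS$ into $O$, with $\sigma(0)=o$ and with differential at $0$ equal to the identity.

The map $(y,\xi)\mapsto\log_y\sigma(\xi)$ is smooth, and its derivative in $\xi$ at $\xi=0$ is the restriction of $B_y$. Hence there is $\eta>0$ such that, for all large $j$, the point $z_j=\sigma(\eta\xi_j)$ is defined and
$$
\|\log_{y_j}z_j-\log_{y_j}o-\eta n_j\|\le\eta/2.
$$
In particular, $d(y_j,z_j)$ is bounded. As $z_j\in F_k$, we obtain
$$
\langle n_j,\log_{y_j}o\rangle+\frac\eta2\le\langle n_j,\log_{y_j}z_j\rangle\le\frac{k\,d(y_j,z_j)}{\|v_j\|}\to0.
$$
Thus $\langle n,\log_xo\rangle\le-\eta/2$. □

**Lemma 7** *Let $A$ be maximal monotone, with $C=\overline{\mathcal D(A)}$ convex. If $\mathcal D(A)$ has nonempty relative interior, then $A$ has property* (P).

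*Proof* Take $o$ from Lemma 6(ii) and $v_o\in A(o)$. Let $\Phi\in\mathcal E(C)$ and $\varepsilon\in(0,1)$. The function $(1-\varepsilon)\Phi+\frac\varepsilon2d^2(\cdot,o)$ belongs to $\mathcal E(C)$. Its minimizer $y_\varepsilon\in C$ satisfies
$$
(1-\varepsilon)\nabla\Phi(y_\varepsilon)=\varepsilon\log_{y_\varepsilon}o.\tag{16}
$$
Suppose that $y_\varepsilon\notin\mathcal D(A)$, and let $n$ satisfy (13) at this point. Its product with the right-hand side of (16) is negative. By Proposition 2(v), its product with the left-hand side is nonnegative. This contradiction shows that we can choose $v_\varepsilon\in A(y_\varepsilon)$.

By (8) and the minimality of $y_\varepsilon$,
$$
(1-\varepsilon)d^2(y_\varepsilon,x_\Phi)\le2(1-\varepsilon)\big(\Phi(y_\varepsilon)-\Phi(x_\Phi)\big)\le\varepsilon\,d^2(x_\Phi,o).
$$
So $y_\varepsilon\to x_\Phi$ as $\varepsilon\to0$. Finally, (16) and monotonicity give
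$$
(1-\varepsilon)\langle v_\varepsilon,\nabla\Phi(y_\varepsilon)\rangle=\varepsilon\langle v_\varepsilon,\log_{y_\varepsilon}o\rangle\le\varepsilon\|v_o\|\,d(o,y_\varepsilon)\to0.\qquad\square
$$

We can now prove the main result.

**Theorem 1** *Let $A$ be a monotone vector field on a Hadamard manifold $M$ of finite or infinite dimension. The following are equivalent.*

(i) *$\mathcal D(J_\lambda)=M$ for some $\lambda>0$.*

(ii) *For every $\lambda>0$, the resolvent $J_\lambda$ is single-valued and firmly nonexpansive, and $\mathcal D(J_\lambda)=M$.*

(iii) *$A$ is maximal monotone, $\overline{\mathcal D(A)}$ is convex, and* (T) *holds.*

*Moreover,* (T) *can be deleted from* (iii) *in each of the following cases:*

(a) *$\dim M<\infty$;*

(b) *$\mathcal D(A)$ has nonempty relative interior;*

(c) *$\mathcal D(A)$ is closed or, more generally,*
$$
\liminf_{\mathcal D(A)\ni y\to x}d(x,y)\,|Ay|=0,\qquad\forall x\in\overline{\mathcal D(A)}\setminus\mathcal D(A).
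$$

*Proof* Lemmas 2 and 3 show that (i) implies (ii). If (ii) holds, then $A$ is maximal by Lemma 3, $\overline{\mathcal D(A)}$ is convex by Lemma 4, and (T) is trivial. Lemma 5 and Proposition 3 show that (iii) implies (i).

Now let $A$ be maximal monotone with $\overline{\mathcal D(A)}$ convex. In case (b), assertion (i) follows from Lemma 7 and Proposition 3. Case (a) reduces to (b) by Lemma 6(i).

In case (c), let $x\in\overline{\mathcal D(A)}\setminus\mathcal D(A)$. Choose $(y_k,v_k)\in\mathcal G(A)$ with $r_k=d(x,y_k)\to0$ and $r_k\|v_k\|\to0$. For $\lambda_k=r_k/(1+\|v_k\|)$ we have $d(x,\exp_{y_k}\lambda_kv_k)\le2r_k$. Hence
$$
d^2(x,\mathcal D(J_{\lambda_k}))/\lambda_k\le4r_k(1+\|v_k\|)\to0,
$$
and (T) holds. □

*Remark 1* For $\dim M<\infty$ and $\mathcal D(A)=M$, Theorem 1 gives back the version of Minty's theorem in [11, Theorem 4(ii)]. The proof above does not use that result.

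## 5 Yosida Approximations, Singularities and Examples

In finite dimension, Theorem 1 shows that the domain of a maximal monotone vector field determines whether its graph is a manifold of the same dimension as $M$.

**Corollary 1** *Let $\dim M=m<\infty$, let $A$ be maximal monotone and let $\lambda>0$. The following are equivalent.*

(i) *$\mathcal D(J_\lambda)=M$.*

(ii) *$\overline{\mathcal D(A)}$ is convex.*

(iii) *$\mathcal G(A)$ is an $m$-dimensional topological manifold without boundary.*

*Proof* Theorem 1 gives the equivalence of (i) and (ii). By Lemma 2, the map $(y,v)\mapsto\exp_y\lambda v$ is a homeomorphism of $\mathcal G(A)$ onto the nonempty closed set $\mathcal D(J_\lambda)$. So (i) implies (iii). Conversely, under (iii) this set is also open, by invariance of domain, and hence equals $M$. □

The next result extends the maximality statement in [11, Theorem 4(iii)].

**Corollary 2** *If $A$ satisfies the equivalent conditions of Theorem 1, then each $A_\lambda$ is single-valued, continuous, everywhere defined and maximal monotone.*

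*Proof* Only maximal monotonicity needs proof. By (1) and (2),
$$
\langle\log_xJ_\lambda x,\log_xy\rangle+\langle\log_yJ_\lambda y,\log_yx\rangle\ge d^2(x,y)-d(x,y)\,d(J_\lambda x,J_\lambda y)\ge0.
$$
So $A_\lambda$ is monotone. Let $(x,u)$ be monotonically related to $A_\lambda$, and let $\gamma(t)=\exp_xtw$ with $w\in T_xM$. Then $\langle u,w\rangle\le\langle A_\lambda(\gamma(t)),\gamma'(t)\rangle$ for $t>0$. Letting $t\to0$ gives $\langle u-A_\lambda(x),w\rangle\le0$ for all $w$. Hence $u=A_\lambda(x)$. □

Once the resolvents exist, the usual Hilbert space argument produces singularities, that is, points $z$ with $0\in A(z)$.

**Corollary 3** *Let $A$ satisfy the equivalent conditions of Theorem 1. Suppose that there are $x_0\in M$ and $r>0$ such that $\langle v,\log_yx_0\rangle\le0$ whenever $(y,v)\in\mathcal G(A)$ and $d(y,x_0)>r$. (This holds, for instance, if $\mathcal D(A)$ is bounded.) Then $J_\lambda x_0$ converges as $\lambda\to\infty$ to a singularity of $A$ in $\mathbf B(x_0,r)$.*

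*Proof* Put $z_\lambda=J_\lambda x_0$ and $a_\lambda=d(x_0,z_\lambda)$. The hypothesis, applied to $v_\lambda=\lambda^{-1}\log_{z_\lambda}x_0\in A(z_\lambda)$, gives $a_\lambda\le r$. For $\mu>\lambda$, monotonicity and (1) give
$$
(\mu+\lambda)\,d^2(z_\lambda,z_\mu)\le(\mu-\lambda)(a_\mu^2-a_\lambda^2).
$$
Thus $a_\lambda$ is nondecreasing and $d^2(z_\lambda,z_\mu)\le a_\mu^2-a_\lambda^2$. So $z_\lambda$ converges. Since $\|v_\lambda\|\le r/\lambda$, the limit is a singularity by Lemma 2(ii). □

We finish by showing that the conditions in Theorem 1(iii) are needed. The first example concerns convexity and is the starting point for the second.

*Example 1* Let $M_0=\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ has curvature $-1$. Fix $o\in\mathbb H^2$ and a unit vector $\xi\in T_o\mathbb H^2$. Let $a,b$ be the points at distance $3$ from $o$ in the directions making angles $\pm\pi/4$ with $\xi$. Put
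$$
y_1=(o,0),\quad y_2=(a,1),\quad y_3=(b,1),\qquad v_1=(-\xi,3/\sqrt2),\quad v_2=v_3=0.
$$
The vector $v_1$ is orthogonal to $\log_{y_1}y_2$ and $\log_{y_1}y_3$. So the three pairs $(y_i,v_i)$ form a monotone vector field.

The minimizer of $\sum_id^2(\cdot,y_i)$ is $m=(g,2/3)$, where $g$ lies in the triangle $oab$ and on its axis of symmetry. Thus $g=\exp_os\xi$ with $0\le s\le\rho$, where $\rho$ is the distance from $o$ to the midpoint of $a$ and $b$. By hyperbolic trigonometry,
$$
\tanh\rho=\tanh3\,\cos(\pi/4)<1/\sqrt2<\tanh1.
$$
Hence
$$
\sum_i\langle v_i,\log_{y_i}m\rangle=\sqrt2-s>0.\tag{17}
$$
By Lemmas 3 and 4, no monotone extension of these three pairs has an everywhere defined resolvent. Maximal monotone extensions exist by Zorn's lemma. By Theorem 1, the closure of the domain of each of them is not convex.

*Example 2* On $M=M_0\times\ell^2$ there is a maximal monotone vector field $A$ with the following properties:

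- $\mathcal D(A)$ is dense in $M$, so its closure is convex;
- for each $x\in M$ there is $c(x)<\infty$ such that $d(x,\mathcal D(J_\lambda))\le c(x)\sqrt\lambda$ for all $\lambda>0$;
- $\mathcal D(J_\lambda)\ne M$ for every $\lambda>0$.

Therefore (T) cannot be omitted from Theorem 1(iii), and it cannot be replaced by boundedness of the quotient.

To construct $A$, keep the notation of Example 1 and put $\kappa(z)=\|v_1\|\,d(y_1,z)$ for $z\in M_0$. Consider the triples $(z,g,s)$, where $z$ belongs to a fixed countable dense subset of $M_0$, $g\in\ell^2$ is finitely supported with rational entries, and $s>0$ is rational. List them as $(z_j,g_j,s_j)$, $j\ge1$, so that each occurs once with $j$ odd and once with $j$ even. Write $\kappa_j=\kappa(z_j)$.

Starting from $h_0=b_0=0$, we choose finitely supported $h_j,b_j\in\ell^2$ such that
$$
\langle b_j-b_i,h_j-h_i\rangle\ge\kappa_j,\qquad0\le i<j.\tag{18}
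$$
At step $j$, let $E$ be a finite-dimensional coordinate subspace containing $g_j$ and all earlier $h_i,b_i$. Let $e$ be a standard basis vector orthogonal to $E$.

If $j$ is odd, put $h_j=g_j+s_je$ and $b_j=Re$. The left-hand side of (18) equals $Rs_j-\langle b_i,g_j-h_i\rangle$, so (18) holds for large $R$.

If $j$ is even, apply Minty's theorem in $E$ to a maximal monotone extension of the earlier pairs. This gives $h,b\in E$ with $h+s_jb=g_j$ and $\langle b-b_i,h-h_i\rangle\ge0$ for $0\le i<j$. Put
$$
h_j=h+\sqrt{s_j\kappa_j}\,e,\qquad b_j=b+\sqrt{\kappa_j/s_j}\,e.
$$
Then (18) holds. Moreover, $\langle b,h\rangle\ge0$ implies $s_j\|b\|\le\|g_j\|$. So for every $\lambda>0$,
$$
\|h_j+\lambda b_j-g_j\|\le2\sqrt{s_j\kappa_j}+|\lambda-s_j|\Big(\|g_j\|/s_j+\sqrt{\kappa_j/s_j}\Big).\tag{19}
$$

Now consider the pairs
$$
\big((y_i,0),(v_i,0)\big),\quad i=1,2,3,\qquad\text{and}\qquad\big((z_j,h_j),(0,b_j)\big),\quad j\ge1.
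$$
They form a monotone vector field. Within the first family this follows from Example 1, and within the second from (18). For one pair from each family it follows from
$$
\langle v_i,\log_{y_i}z_j\rangle\le\kappa_j\le\langle b_j,h_j\rangle.
$$
Let $A$ be a maximal monotone extension.

The odd steps make $\mathcal D(A)$ dense. For even $j$, the point $(z_j,h_j+\lambda b_j)$ belongs to $\mathcal D(J_\lambda)$. Letting $(z_j,g_j,s_j)$ tend to $(z,g,\lambda)$ in (19), we obtain
$$
d\big((z,g),\mathcal D(J_\lambda)\big)\le2\sqrt{\kappa(z)\lambda},\qquad\forall(z,g)\in M,\ \lambda>0.
$$
Finally, by (17), inequality (10) fails at $(m,0)$. Lemmas 3 and 4 then show that $\mathcal D(J_\lambda)\ne M$ for every $\lambda>0$.

## References

1. Bridson, M.R., Haefliger, A.: *Metric Spaces of Non-Positive Curvature*. Springer, Berlin (1999)
2. Chaipunya, P.: On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers. arXiv:2610.25080 (2026)
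3. Chaipunya, P., Kohsaka, F., Kumam, P.: Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces. arXiv:1906.05984 (2019)
4. Cheeger, J., Gromoll, D.: On the structure of complete manifolds of nonnegative curvature. *Ann. Math.* **96**, 413–443 (1972)
5. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15**, 445–447 (1964)
6. Iwamiya, T., Okochi, H.: Monotonicity, resolvents and Yosida approximations of operators on Hilbert manifolds. *Nonlinear Anal.* **54**, 205–214 (2003)
7. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **27**, 640–665 (1975)
8. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? *J. Optim. Theory Appl.* **170**, 1068–1074 (2016)
9. Lang, S.: *Fundamentals of Differential Geometry*. Springer, New York (1999)
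10. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. *J. Lond. Math. Soc.* **79**, 663–683 (2009)
11. Li, C., López, G., Martín-Márquez, V., Wang, J.-H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. *Set-Valued Var. Anal.* **19**, 361–383 (2011)
12. Li, C., Yao, J.-C.: Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm. *SIAM J. Control Optim.* **50**, 2486–2514 (2012)
13. Minty, G.J.: On the maximal domain of a "monotone" function. *Michigan Math. J.* **8**, 135–137 (1961)
14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346 (1962)
15. Németh, S.Z.: Monotone vector fields. *Publ. Math. (Debr.)* **54**, 437–449 (1999)
16. Pischke, N.: Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439 (2026)
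17. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **75**, 287–292 (1980)
18. Rockafellar, R.T.: Local boundedness of nonlinear, monotone operators. *Michigan Math. J.* **16**, 397–407 (1969)
19. Simons, S.: *Minimax and Monotonicity*. Lecture Notes in Mathematics, vol. 1693. Springer, Berlin (1998)
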